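\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ft}{\mathsf{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\real}{Re}

\begin{document}
\title[Cubic convergence and normal tensors]{Tensor Rayleigh quotient iteration, cubic convergence, and normal tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Rayleigh quotient iteration (RQI) converges cubically at every eigenvector of a matrix with simple spectrum exactly when the matrix is normal. We ask which tensors with simple eigenvectors have this property, and call them {\it normal}. For symmetric tensors, real or complex, we give a complete answer: apart from matrices, they are the binary tensors whose eigenvectors are in equilibrium for the logarithmic energy on the Riemann sphere. Without symmetry, we prove a spectral theorem. The eigenvectors of a normal tensor of order $m\geq 3$ and dimension $n$ form a tight frame and carry a projective cubature formula of degree $n-1$. Moreover $n<m$. The smallest possible order with $n\geq 3$ is five, and the Hesse and Witting configurations give examples in dimensions three and four. We also settle the question for two other versions of the tensor RQI.
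\end{abstract}
\maketitle

\section{Introduction}
Let $T:\C^n\to\C^n$ be a map whose entries are forms of degree $m-1$, where $m,n\geq 2$. We call $T$ a {\it tensor} of order $m$ and dimension $n$. It is {\it symmetric} if it is the gradient of a form. The eigenpair equation is
\begin{equation}\label{eq:eig}
T(X)-\lambda X=0,\qquad X\neq 0,
\end{equation}
and eigenvectors are counted up to scale. We call $T$ {\it regular} if all its complex eigenvectors are simple. Regular tensors form a nonempty Zariski open set, and each has
$$D=1+(m-1)+\cdots+(m-1)^{n-1}$$
eigenvectors \cite{CS}. We consider three Rayleigh quotient iterations for \eqref{eq:eig}. They agree on real data.

{\it a) The Hermitian iteration.} With $\dagger=*$, the Hermitian transpose, compute $\lambda$ and $\eta$ from
\begin{equation}\label{eq:rqi}
\lambda=\frac{X^{\dagger}T(X)}{X^{\dagger}X},\qquad T(X)+(T'(X)-\lambda I)\eta\in\C X,\qquad X^{\dagger}\eta=0.
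\end{equation}
The next iterate $X_+$ is a rescaling of $X+\eta$. For a matrix $A$, the step is the classical one, $X_+\propto(A-\lambda I)^{-1}X$.

{\it b) The bilinear iteration.} This is \eqref{eq:rqi} with $\dagger=\ft$, the ordinary transpose, for the constraint $X^{\ft}X=1$. It is the holomorphic extension of the algorithm O-NCM of \cite{JWN}. It is undefined at {\it isotropic} vectors, those with $X^{\ft}X=0$.

{\it c) The unitary Z iteration.} This is Algorithm 2 of Nguyen \cite{Ng}. The constraint is $X^*X=1$, the multiplier $\real X^*T(X)$ is real, and the increment satisfies only $\real X^*\eta=0$.

For matrices, convergence is quadratic in general and cubic in the normal case \cite{Os,Pa}. For tensors, quadratic convergence of iterations of this type is proved in \cite{JWN,Ng,LBX}. Nguyen \cite{Ng} also finds the obstruction to cubic convergence at a single solution, a {\it constrained Chebyshev term}, and checks that it vanishes for symmetric matrix pencils.

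We ask for which tensors this term vanishes at all $D$ eigenvectors at once. We have not found the question in the literature. A local computation cannot decide it, since the term is easily made to vanish at any one eigenvector.

\subsection{Symmetric tensors and real tensors}
An iteration is {\it cubic} at a simple eigenvector $p$ if $\operatorname{dist}(X_+,p)=O(\operatorname{dist}(X,p)^3)$. Distances are taken in projective space for a) and b), and on the sphere for c). We call a tensor {\it normal} if it is regular and the Hermitian iteration is cubic at every eigenvector. Our main result is the following.

\begin{claim}\label{cl:sym}
A regular symmetric tensor, with real or complex coefficients, is normal if and only if one of the following holds.

1) $m=2$, and it is a normal matrix.

2) $n=2$, and its $m$ eigenvectors, as points of the sphere $\PP^1$, form a critical configuration of the logarithmic energy.
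\end{claim}

For the other two iterations we need no symmetry.

\begin{claim}\label{cl:other}
Let $T$ be regular. The bilinear iteration is undefined or not cubic at $(m-2)(n-2)$ or more eigenvectors. It is cubic at all eigenvectors exactly when $T$ is a symmetric matrix, or $n=2$ and $x_1T_2-x_2T_1$ is harmonic. If $m\geq 3$, the unitary Z iteration is never cubic at all eigenvectors.
\end{claim}

Real symmetric tensors with $D$ real eigenvectors exist for all $m$ and $n$ \cite{Ko}. If such a tensor is regular and $m\geq 3$, then O-NCM is cubic at all its eigenvectors only when these are $m$ equally spaced lines in a plane. Regularity cannot be dropped: the tensor $(x^{\ft}x)Ax$ has the same real iteration as the matrix $A$.

\subsection{A spectral theorem}
The unit eigenvectors of a normal matrix with simple spectrum satisfy $\sum pp^*=I$. This identity persists for tensors, and higher moments are determined too.

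\begin{claim}\label{cl:spec}
Let $T$ be a normal tensor of order $m\geq 3$, and let $p$ run over its unit eigenvectors.

1) They form a tight frame: $\sum_p pp^*=(D/n)I$.

2) There are explicit complex weights $w_p$ such that $(m-1)^{1-n}\sum_p w_pF(p)$ is the mean of $F$ over the unit sphere, for every form $F(x,\bar x)$ of bidegree $(n-1,n-1)$.

3) We have $n<m$. If $n\geq 3$ then $m\geq 5$.

\noindent Normal tensors exist for $(m,n)=(5,3)$, $(8,3)$ and $(8,4)$.
\end{claim}

The examples show that Claim \ref{cl:sym} fails without symmetry. We do not classify the nonsymmetric normal tensors with $3\leq n<m$ and $m\geq 5$.

\subsection{Geometric interpretation and related work}
A tensor defines a foliation by curves of $\PP^{n-1}$, singular at the eigenvectors. Residue formulas give relations among the linear parts of the foliation at these points. See Guillot \cite{Gu}, and Krasnov and Tkachev \cite{KT}, who use the Euler--Jacobi formula for $m=3$. We use the same formula. The new input is that cubic convergence expresses certain multiples of the conjugate vector $\bar p$ as holomorphic polynomials in $p$. Residues then compute Hermitian quantities, which have signs.

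Shub and Smale \cite{SS} related the logarithmic energy to the condition number of a binary form. Here it governs the order of convergence. For $n=2$, part 1) of Claim \ref{cl:spec} is the known fact that a critical configuration has its center of mass at the origin, see \cite{Ar}. Our two examples with $n=3$ are known as foliations \cite{MP}. Weighted designs from orbits of reflection groups are constructed in \cite{MW}; Claim \ref{cl:spec} assumes no group.

\subsection{Notations and outline}
Set $k=m-1$ and $N=n-1$. We write $T'(x)u$ and $T''(x;u,w)$ for derivatives, omitting the base point when it is the eigenvector under discussion. Euler's identity gives $T'(x)x=kT(x)$ and $T''(x;x,u)=(k-1)T'(x)u$. The entries of $x\wedge T$ are the minors $x_iT_j-x_jT_i$.

If $T(p)=\lambda_pp$, then $T'(p)$ induces an operator $M_p$ on $\C^n/\C p$. The eigenvector is {\it simple} if
$$\delta_p:=\det(\lambda_pI-M_p)\neq 0.$$
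We often drop the subscript. A sum $\sum_p$ has one term for each eigenvector. We set $p^{\perp}=\{u\,|\,p^{\dagger}u=0\}$, with $\dagger=*$ unless the bilinear iteration is under discussion.

Section \ref{sec:local} contains the local analysis. Claim \ref{cl:other} is proved in Section \ref{sec:res}, the three parts of Claim \ref{cl:spec} in Section \ref{sec:normal}, and Claim \ref{cl:sym} in Section \ref{sec:sym}. The examples are in Section \ref{sec:ex}. The proof that $n<m$ is deferred to the appendix, and no other result depends on it.

\section{The Chebyshev term of a tensor}\label{sec:local}
\subsection{The local criterion}
Let $\dagger$ be $*$ or $\ft$, and let $p$ be a simple eigenvector with $p^{\dagger}p=1$. For $u\in p^{\perp}$, define $v(u)\in p^{\perp}$ by
\begin{equation}\label{eq:v}
v(u)=T(p+u)-\big(p^{\dagger}T(p+u)\big)(p+u)=Ju+Q(u)+O(|u|^3).
\end{equation}
Identifying $p^{\perp}$ with $\C^n/\C p$, we have $J=M_p-\lambda_pI$. The quadratic part is given by
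\begin{equation}\label{eq:Q}
2Q(u)=(I-pp^{\dagger})T''(u,u)-2(p^{\dagger}T'u)u.
\end{equation}
For real data this is the projected Chebyshev term of \cite{Ng}. The next lemma is essentially the criterion of that paper. We prove it in a form covering both transposes.

\begin{lemma}\label{lem:err}
The iteration \eqref{eq:rqi} sends the line through $p+e$, for small $e\in p^{\perp}$, to the line through $p+J^{-1}Q(e)+O(|e|^3)$. Thus, it is cubic at $p$ if and only if $Q=0$.
\end{lemma}
\begin{proof}
The step commutes with scaling, so take $X=p+e$. The linear system for $\eta$ is nondegenerate at $e=0$, hence $\eta=O(|e|)$. Let $\pi w=w-(p^{\dagger}w)X$, and write $\eta=\zeta+sX$ with $\zeta=\pi\eta$. Then $s=p^{\dagger}\eta=-e^{\dagger}\eta=O(|e|^2)$. Also
$$\lambda-p^{\dagger}T(X)=e^{\dagger}v(e)/X^{\dagger}X=O(|e|^2).$$
We have $\pi T(X)=v(e)$, $\pi T'(X)X=kv(e)$, and
$$v'(e)\zeta=\pi T'(X)\zeta-(p^{\dagger}T(X))\zeta.$$
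Applying $\pi$ to \eqref{eq:rqi} therefore gives $v(e)+v'(e)\zeta=O(|e|^3)$. The new error is
$$e+\frac{\zeta}{1+s}=e-v'(e)^{-1}v(e)+O(|e|^3)=J^{-1}Q(e)+O(|e|^3).\qedhere$$
\end{proof}

Replacing $T$ by $T-h(x)x$, with $h$ a form of degree $k-1$, changes neither the eigenvectors, nor $v$, nor the increment in \eqref{eq:rqi}. The divergence of $h(x)x$ is $(k+N)h$, so exactly one choice of $h$ makes $\tr T'(x)$ vanish identically. We call such a tensor {\it traceless}.

\begin{lemma}\label{lem:jet}
Let $T$ be traceless, and let \eqref{eq:rqi} be cubic at $p$. Then for all $u,w\in\C^n$,
\begin{gather}
p^{\dagger}T'u=k\lambda\,p^{\dagger}u,\label{eq:first}\\
T''(u,w)\equiv(k-1)\big((p^{\dagger}u)T'w+(p^{\dagger}w)T'u\big)\pmod{\C p}.\label{eq:second}
\end{gather}
In particular, $T'$ preserves $p^{\perp}$, and $T''(u,w)\in\C p$ for $u,w\in p^{\perp}$.
\end{lemma}
\begin{proof}
For $u,w\in p^{\perp}$, put $\phi(u)=p^{\dagger}T'u$. Polarizing $Q=0$ gives
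$$(I-pp^{\dagger})T''(u,w)=\phi(u)w+\phi(w)u.$$
Differentiate $\tr T'(x)=0$ in the direction $u$, and compute the trace on $\C p\oplus p^{\perp}$:
$$0=\tr T''(u,\cdot)=(k-1)\phi(u)+(N+1)\phi(u).$$
So $\phi=0$, which proves both formulas on $p^{\perp}$. Euler's identity extends them to $\C^n$.
\end{proof}

\subsection{Matrices and binary tensors}
For unit vectors $p,q\in\C^2$, the chordal distance between the corresponding points of the Riemann sphere is $2|\det(p,q)|$. Up to an additive constant, the logarithmic energy of $p_1,\dots,p_m$ is
$$E=-\sum_{i<j}\log|\det(p_i,p_j)|.$$

\begin{proposition}\label{prop:low}
Let $T$ be regular.

1) If $m=2$, then $T$ is normal if and only if it is a normal matrix. The bilinear iteration is cubic at all eigenvectors if and only if the matrix is symmetric.

2) If $n=2$, then $T$ is normal if and only if its eigenvectors form a critical point of $E$. The bilinear iteration is cubic at all eigenvectors if and only if $P(x)=\det(x,T(x))$ is harmonic.
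\end{proposition}
\begin{proof}
For 1), by \eqref{eq:Q} the condition at $p$ is that $p^{\perp}$ be invariant. As the eigenvalues are distinct, this says that the other eigenvectors span $p^{\perp}$. So the condition at all $p$ is that there be a $\dagger$-orthonormal eigenbasis.

For 2), we have $P(x)=c\prod_j\det(x,p_j)$ with $c\neq 0$. Choose $u\in p_i^{\perp}$ with $u^{\dagger}u=1$. Then $P(p_i+tu)=\det(p_i,v(tu))$, so $Q=0$ at $p_i$ exactly when $P(p_i+tu)$ has no $t^2$ term. This means
$$S_i:=\sum_{j\neq i}\frac{\det(u,p_j)}{\det(p_i,p_j)}=0.$$
In the Hermitian case, moving $p_i$ to $(p_i+tu)/(1+|t|^2)^{1/2}$, $t\in\C$, changes $E$ by $-\real(tS_i)+O(|t|^2)$. This proves the first statement.

In the bilinear case $P''(p_i;p_i,p_i)=0$, so the $t^2$ coefficient is half the Laplacian of $P$ at $p_i$. The Laplacian has degree $m-2$, so it vanishes at all $m$ roots only if it is zero. Conversely, a harmonic $P$ with simple roots is $a(x_1+ix_2)^m+b(x_1-ix_2)^m$ with $ab\neq 0$. No root is isotropic, and $Q=0$ at each root.
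\end{proof}

\section{Sums over eigenvectors}\label{sec:res}
From now on $k\geq 2$.

\subsection{The residue formula}
Recall the Euler--Jacobi formula \cite[Chapter 5]{GH}. Suppose $n$ polynomials of degree $k$ on $\C^n$ have exactly $k^n$ common zeros, all simple. If $\deg g<n(k-1)$, then the values of $g$ divided by the Jacobian determinant sum to zero over these zeros. We use it in the following form.

\begin{lemma}\label{lem:res}
Let $T$ be regular. Let the polynomial $H(x,t)$ be homogeneous of degree $N(k-1)$ when $t$ is given degree $k-1$. Then
\begin{equation}\label{eq:res}
\sum_p\frac{H(p,\lambda_p)}{\delta_p}=H(0,1).
\end{equation}
In particular, the sum is zero if $H$ does not involve $t$.
\end{lemma}
\begin{proof}
Each term is independent of the scaling of $p$. By continuity in $T$, we may assume no $\lambda_p$ is zero. The zeros of $x-T(x)$ are then the origin and $k-1$ multiples of each eigenvector, $1+(k-1)D=k^n$ in all. The Jacobian determinant is $1$ at the origin, and $(1-k)\delta_p$ at any other zero $p$. Apply the Euler--Jacobi formula to $g=H(x,1)$.
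\end{proof}

\subsection{The bilinear and unitary Z iterations}
For $n\geq 3$ and $k\geq 2$, a theorem of G\'omez-Mont and Kempf \cite{GK} states that the eigenvectors of a regular tensor $T$ determine $x\wedge T$ up to a constant factor. Suppose $V$ is a tensor of the same order, and each eigenvector of $T$ is an eigenvector of $V$. Applying the theorem to $T$ and $T+\epsilon V$ for small $\epsilon$, we get
\begin{equation}\label{eq:GK}
x\wedge V=c\,x\wedge T\quad\text{for some }c\in\C.
\end{equation}

\begin{theorem}\label{thm:bil}
A regular tensor with $m,n\geq 3$ has at least $(m-2)(n-2)$ eigenvectors at which the bilinear iteration is undefined or not cubic.
\end{theorem}
\begin{proof}
Take $T$ traceless. Since $n\geq 3$ and there are finitely many eigenvectors, we can choose an isotropic $y\neq 0$, and then $z\notin\C y$ with $y^{\ft}z=0$, neither of them an eigenvector. Choose $w$ with $w^{\ft}y=1$ and $w^{\ft}z=0$. The skew matrix $A=yw^{\ft}-wy^{\ft}$ satisfies $Ay=y$ and $Az=0$. Define
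$$V(x)=T''(x;Ax,Ax).$$
This is a tensor of order $m$, with $V(z)=0$ and $V(y)=k(k-1)T(y)$. So \eqref{eq:GK} would force both $c=0$ and $c=k(k-1)$.

Hence, for some entry $G$ of $x\wedge V$, the set $Y$ of eigenvectors of $T$ where $G\neq 0$ is nonempty. If the iteration is cubic at $p$, then $V(p)\in\C p$ by Lemma \ref{lem:jet}, because $p^{\ft}Ap=0$. So it is cubic at no point of $Y$.

Suppose $|Y|<(N-1)(k-1)$. Then some product $g$ of $(N-1)(k-1)-2$ linear forms vanishes at all points of $Y$ except exactly one. The form $gG$ has degree $N(k-1)$ and is nonzero at exactly one eigenvector. This contradicts Lemma \ref{lem:res}.
\end{proof}

\begin{proposition}\label{prop:uz}
For a regular tensor with $m\geq 3$, the unitary Z iteration is not cubic at all eigenvectors simultaneously.
\end{proposition}
\begin{proof}
Scale an eigenvector so that $p^*p=1$ and $\lambda$ is real, and suppose the iteration is nondegenerate and cubic there. With $\cR(X)=\real X^*T(X)$, the Chebyshev term on the tangent space $\real p^*\eta=0$ is
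$$G(\eta)=T''(\eta,\eta)-2\cR'(p;\eta)\eta-(k-1)\lambda|\eta|^2p.$$
By \cite[Theorem 4.2]{Ng}, the step becomes cubic after a correction which is an invertible linear image of $G(\eta)$ modulo $\mathbb{R}p$. Since the step is already cubic, $G$ takes values in $\mathbb{R}p$.

Polarize $G$ at $(ip,u)$, where $p^*u=0$. As $\cR(e^{i\theta}p)=\lambda\cos((k-1)\theta)$, we have $\cR'(p;ip)=0$. We obtain $i(k-1)T'u\in\C p$, that is, $M_p=0$. If this held for every $p$, then \eqref{eq:res} with $H=t^N$ would give $D=1$.
\end{proof}

Together with Proposition \ref{prop:low}, these two results prove Claim \ref{cl:other}.

\section{Normal tensors}\label{sec:normal}
In this section $T$ is normal and traceless, and eigenvectors have unit length. Define
$$w_p=\frac{\det(-M_p)}{\delta_p}.$$

\begin{theorem}[Spectral theorem]\label{thm:spec}
Let $\nu$ be the uniform probability measure on the unit sphere of $\C^n$. For every form $F(x,\bar x)$ of bidegree $(j,j)$ with $j\leq N$,
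\begin{equation}\label{eq:cub}
\sum_pw_pF(p)=k^N\int F\,d\nu.
\end{equation}
Moreover,
\begin{equation}\label{eq:frame}
\sum_p pp^*=\frac{D}{n}I.
\end{equation}
\end{theorem}
\begin{proof}
Write $\det(tI-T'(x))=\sum_j\sigma_j(x)t^{n-j}$, so $\sigma_0=1$ and $\deg\sigma_j=j(k-1)$. At an eigenvector, division by $t-k\lambda$ gives
\begin{equation}\label{eq:char}
\det(tI-M)=\sum_{j=0}^N\sigma_j(p)\sum_{i=0}^{N-j}(k\lambda)^it^{N-j-i}.
\end{equation}
Setting $t=0$ and using Lemma \ref{lem:res}, we find $\sum_p w_p=k^N$.

Let $u_1,\dots,u_N$ be independent vectors, let $y(x)=\det(x,u_1,\dots,u_N)$, and let $1\leq j\leq N$. The form
$$H(x)=y(x)^{j-1}\det\big(x,\,T''(x;u_1,u_1),\dots,T''(x;u_j,u_j),\,T'(x)u_{j+1},\dots,T'(x)u_N\big)$$
has degree $N(k-1)$. By \eqref{eq:second},
$$H(p)=(2k-2)^j(p^*u_1)\cdots(p^*u_j)\,y(p)^j\det M_p.$$
Lemma \ref{lem:res} gives $\sum_pw_p\,y(p)^j(p^*u_1)\cdots(p^*u_j)=0$. This holds for any nonzero linear form $y$ and any independent $u_1,\dots,u_j\in\ker y$. By continuity,
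$$\sum_pw_p\,y(p)^j(p^*u)^j=0\quad\text{whenever }y(u)=0.$$

The functions $y(x)^j(x^*u)^j$ with $y(u)=0$ are harmonic, and their span is invariant under $U(n)$. The space $\mathcal H_j$ of harmonic forms of bidegree $(j,j)$ is irreducible, so they span it. On the sphere, a form of bidegree $(j,j)$ is its mean plus an element of $\mathcal H_1+\cdots+\mathcal H_j$. See \cite[Chapter 12]{Ru} for these two facts. This proves \eqref{eq:cub}. In particular, $\sum_pw_p\,pp^*=(k^N/n)I$.

It remains to remove the weights. By Lemma \ref{lem:jet}, $T'$ is block diagonal for $\C p\oplus p^{\perp}$. For $u\in p^{\perp}$, its derivative $T''(u,\cdot)$ has zero diagonal blocks. Jacobi's formula for the derivative of a determinant shows $\sigma_j'(p)u=0$. With Euler's identity,
$$\sigma_j'(p)=j(k-1)\sigma_j(p)\,p^*.$$
Applying Lemma \ref{lem:res} to the entries of the matrix $t^{N-j}x\,\sigma_j'(x)$, we get
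$$\sum_p\frac{\lambda_p^{N-j}\sigma_j(p)}{\delta_p}\,pp^*=0,\qquad 1\leq j\leq N.$$
Now multiply \eqref{eq:char} by $pp^*/\delta_p$ and sum over $p$, once with $t=\lambda_p$ and once with $t=0$. Only $j=0$ contributes, so
$$\frac1D\sum_ppp^*=\sum_p\frac{\lambda_p^N}{\delta_p}\,pp^*=\frac{1}{k^N}\sum_pw_p\,pp^*=\frac1nI.\qedhere$$
\end{proof}

If $W$ is a subspace with $T(W)\subset W$, then $T|_W$ is normal. Indeed, at an eigenvector in $W$, its map \eqref{eq:v} is a restriction of that of $T$.

\begin{proposition}\label{prop:34}
There is no normal tensor of order three or four with $n\geq 3$.
\end{proposition}
\begin{proof}
Let $p,q$ be distinct eigenvectors, spanning a plane $W$. Suppose $W$ is not invariant. Choose a linear form $y$ vanishing on $W$ such that the binary form $g=y\circ T|_W$ is nonzero. Then $g(p)=g(q)=0$. Let $u$ span $W\cap p^{\perp}$. By Lemma \ref{lem:jet}, $g(sp+tu)$ has no $s^{k-2}t^2$ term.

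If $k=2$, then $g$ is a multiple of $st$, so $p^*q=0$.

If $k=3$, then $g=t(\alpha s^2+\beta t^2)$ is invariant under the reflection $r_p=I-2pp^*$. It is likewise invariant under $r_q$. We cannot have $p^*q=0$, since then $r_pr_q=-I$ on $W$, while $g$ is odd. So $r_pq$ and $r_qp$ are zeros of $g$ other than $p$ and $q$. A binary cubic has at most three zeros, so these two vectors are proportional. This gives $|p^*q|^2=1/4$.

If instead $W$ is invariant, it contains $k+1$ eigenvectors. By \eqref{eq:frame} for $T|_W$, the $k$ eigenvectors $q\neq p$ in $W$ satisfy $\sum|p^*q|^2=(k-1)/2$.

Fix $p$, let $r$ be the number of invariant planes containing it, and evaluate \eqref{eq:frame} on $p$. For $k=3$,
$$\frac Dn=1+r+\frac{D-1-3r}{4}=\frac{D+3+r}{4}.$$
This forces $n=3$, and then $D=13$ gives $r=4/3$, which is absurd.

For $k=2$ we get $D/n=1+r/2$, impossible for $n=3$, $D=7$. Also $T(u)=\frac12T''(u,u)\in\C p$ for $u\in p^{\perp}$, so $T$ vanishes on $p^{\perp}\cap q^{\perp}$. For $n\geq 4$ this gives infinitely many eigenvectors.
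\end{proof}

\begin{theorem}\label{thm:dim}
A normal tensor of order $m\geq 3$ has dimension $n<m$.
\end{theorem}
The proof is in Appendix \ref{app:dim}.

\section{Symmetric tensors}\label{sec:sym}
By Proposition \ref{prop:low}, the next theorem completes the proof of Claim \ref{cl:sym}. The idea is that symmetry fixes the spectrum of $M_p$, up to scale, at each nonreal eigenvector. We can then build a residue sum in which all these eigenvectors contribute with the same sign.

\begin{theorem}
No symmetric tensor with $m\geq 3$ and $n\geq 3$ is normal.
\end{theorem}
\begin{proof}
Suppose $\nabla f$ is normal. By Proposition \ref{prop:34}, $k\geq 4$. Let $T=\nabla f-h(x)x$ be the associated traceless tensor, and write $(u,w)=u^{\ft}w$. Symmetry of the Hessian of $f$ gives
\begin{equation}\label{eq:curl}
(T'(x)u,w)-(T'(x)w,u)=(\nabla h(x),w)(x,u)-(\nabla h(x),u)(x,w).
\end{equation}

{\it The spectrum at a nonreal eigenvector.} Let $p$ be a unit eigenvector, possibly isotropic. Let $a$ and $b$ be the classes of $\bar p$ and $\nabla h(p)$ in $\C^n/\C p$. We call $p$ {\it real} if $a=0$, which means $\C p$ is spanned by a real vector. Otherwise $|(p,p)|<1$, by the Cauchy--Schwarz inequality.

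Put $x=p$ and $w=\bar p$ in \eqref{eq:curl}. Using \eqref{eq:first}, we obtain
\begin{equation}\label{eq:b}
b=(M-k\lambda I)a.
\end{equation}
Next, differentiate \eqref{eq:curl} at $p$ in a direction $z$ with $p^*z=0$, and take $u,w$ with $(p,u)=(p,w)=0$. By \eqref{eq:second},
$$(k-1)\big[(\bar p,u)(T'z,w)-(\bar p,w)(T'z,u)\big]=(\nabla h,w)(z,u)-(\nabla h,u)(z,w).$$
The vectors $u,w$ range over the dual of $\C^n/\C p$, and $z$ represents an arbitrary class. Thus
\begin{equation}\label{eq:wedge}
(k-1)\,a\wedge Mz+b\wedge z=0\qquad\text{for all }z\in\C^n/\C p.
\end{equation}

Assume $a\neq 0$. With $z=a$, equations \eqref{eq:b} and \eqref{eq:wedge} give $(k-2)\,a\wedge Ma=0$, so $Ma=\alpha a$ for some $\alpha$. Define $\mu$ by $\alpha=k\lambda-(k-1)\mu$. The two equations become
\begin{equation}\label{eq:bmu}
b=-(k-1)\mu a,\qquad a\wedge(M-\mu I)z=0.
\end{equation}
So the eigenvalues of $M$ are $\alpha$ and $N-1$ copies of $\mu$. As $T$ is traceless, $k\lambda+\alpha+(N-1)\mu=0$. It follows that
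\begin{equation}\label{eq:spectrum}
\lambda=\frac{k-N}{2k}\,\mu,\qquad
\delta_p=-(k-1)(\lambda-\mu)^N=-(k-1)\Big(-\frac{k+N}{2k}\Big)^N\mu^N.
\end{equation}
Since $p$ is simple, $\mu\neq 0$.

{\it All eigenvectors are real.} Consider the Gram determinant
$$\Gamma(x)=(x,x)(\nabla h,\nabla h)-(x,\nabla h)^2,$$
a form of degree $2(k-1)$. Its value at $p$ depends on $\nabla h(p)$ only through $b$. By \eqref{eq:b}, it vanishes at real eigenvectors. At a nonreal one, \eqref{eq:bmu} gives
$$\Gamma(p)=-(k-1)^2\mu^2\big(1-|(p,p)|^2\big).$$

If $k\neq N$, let $K=t^{N-2}$. If $k=N$, let $K=\tr\big(T'(x)^{N-2}\big)$. In both cases, $K(p,\lambda_p)=c\mu^{N-2}$ at each nonreal eigenvector, with $c\neq 0$ depending only on $k$ and $N$. In the first case this is \eqref{eq:spectrum}. In the second case $\lambda=0$, so $c=(1-N)^{N-2}+N-1$, which is nonzero because $N=k\geq 4$.

Apply Lemma \ref{lem:res} to $H=\Gamma K$. By \eqref{eq:spectrum}, the powers of $\mu$ cancel. After dividing by a nonzero constant, we are left with
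$$\sum_{p\text{ nonreal}}\big(1-|(p,p)|^2\big)=0.$$
Each term is positive, so there is no nonreal eigenvector.

{\it Conclusion.} At a real unit vector $p$ we have $p^*=p^{\ft}$, so the map \eqref{eq:v} is the same for both transposes. By Lemma \ref{lem:err}, the bilinear iteration is cubic at every eigenvector. This contradicts Theorem \ref{thm:bil}.
\end{proof}

\section{Applications}\label{sec:ex}
We now construct normal tensors. Note first that a tensor with $D$ distinct simple eigenvectors is regular. Indeed, suppose it had another eigenvector $p_0$. Regular tensors are dense in the linear space of tensors having $p_0$ as an eigenvector, since a change of basis shows this space contains one. Simple eigenvectors persist under perturbation, so we would get a regular tensor with more than $D$ eigenvectors.

Also, if $U$ is unitary and $U^{-1}T(Ux)$ is a constant multiple of $T(x)$ modulo $x$, then $U$ permutes the eigenvectors and preserves simplicity and the condition $Q=0$. So we need to check only one point in each orbit. The points below are not scaled to unit length, which affects neither condition.

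\subsection{Fekete points}
Every binary form of degree $m$ can be written as $x_1T_2-x_2T_1$. By Proposition \ref{prop:low}, each critical configuration of $m$ distinct points on the sphere gives a normal tensor. In particular, the minimizers of the energy, the elliptic Fekete points, give examples of every order. The gradient of $\frac12\big((x_1+ix_2)^m+(x_1-ix_2)^m\big)$ is a real symmetric example.

\subsection{The Hesse tensor}
For $(m,n)=(5,3)$ we have $D=21$. Let
$$T=\big(x_1(x_2^3-x_3^3),\;x_2(x_3^3-x_1^3),\;x_3(x_1^3-x_2^3)\big).$$
This is one third of the cross product of the gradients of $x_1^3+x_2^3+x_3^3$ and $x_1x_2x_3$. The Hessian group acts by unitary maps preserving the pencil of these two cubics, so it preserves $T$ up to scalars. It is transitive on the $12$ vertices of the triangles of the pencil, and on the $9$ base points \cite{AD}. At a point of each orbit, up to terms of order three in $(s,t)$,
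$$T(1,s,t)=(0,-s,t),\qquad T(s,1+t,-1+t)=-(0,1,-1)+2(s,t,t).$$
Thus $Q=0$ in both cases, and $J$ has eigenvalues $(-1,1)$ and $(3,3)$, respectively. So $T$ is normal, and Proposition \ref{prop:34} does not extend to order five.

The tensor is traceless, with weights $1$ at the vertices and $4/9$ at the base points. For $F=|x_1|^6$, the two sides of \eqref{eq:cub} are $5/3$ and $8/5$. So the degree in Theorem \ref{thm:spec} cannot be raised in general.

\subsection{The Witting tensor}
For $(m,n)=(8,4)$ we have $D=400$. Put $y_i=x_i^3$. With $(i,j,l)$ running over the cyclic permutations of $(1,2,3)$, let
\begin{equation}\label{eq:witting}
\begin{gathered}
T_i=x_i\big(y_i^2-7y_jy_l-7y_4(y_l-y_j)\big),\\
T_4=x_4\big(y_4^2+7(y_1y_2+y_2y_3+y_3y_1)\big).
\end{gathered}
\end{equation}
The $40$ mirrors of the reflection group $G_{32}$ are the coordinate hyperplanes, the hyperplanes $x_1+x_2+x_3=0$ and $x_i-x_j+x_4=0$, and their images when coordinates are multiplied by cube roots of unity. Their normals form the Witting configuration, on which the group is transitive \cite{Co}.

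The tensor maps each mirror into itself. For the coordinate hyperplanes this is clear. For the others it follows from two identities valid when $a+b+c=0$:
\begin{gather*}
a^7+b^7+c^7=7(ab^3c^3+bc^3a^3+ca^3b^3),\\
a(c^3-b^3)+b(a^3-c^3)+c(b^3-a^3)=0.
\end{gather*}
The polynomial vector fields tangent to all the mirrors form a free module with generators of degrees $1,7,13,19$ \cite[Chapter 6]{OT}. Those of degree $7$ therefore form a one-dimensional space modulo $x$. So every unitary symmetry of the arrangement preserves $T$, up to a scalar and modulo $x$.

The orbit of $e_4=(0,0,0,1)$ has $40$ points, each on twelve mirrors. For $u\perp e_4$, we have $T(e_4+u)=e_4+O(|u|^4)$. Thus $J=-I$ and $Q=0$.

The point $p=(1,-1,0,0)$ lies on five mirrors. Exactly one of them, $x_4=0$, is orthogonal to the other four. Cube roots of unity and cyclic permutations give nine points of its orbit with this same distinguished mirror. So the orbit has at least $9\cdot 40=360$ points. For $u=(t,t,r,s)$,
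$$T(p+u)=(1+21t^2)p+7(t,t,r,-s)+O(|u|^3).$$
Thus $J$ has eigenvalues $6,6,-8$, and $Q=0$.

This accounts for $400$ simple eigenvectors, so \eqref{eq:witting} is normal. Its restriction to $x_4=0$, with entries $x_i^7-7x_ix_j^3x_l^3$, is a normal tensor with $(m,n)=(8,3)$.

\section{Concluding remarks}
We determined when the tensor RQI is cubic at every eigenvector: among all regular tensors for the bilinear and unitary Z iterations, and among regular symmetric tensors for the Hermitian iteration. For nonsymmetric normal tensors we obtained a spectral theorem, a bound on the dimension, and three examples. We do not know whether there are further examples with $m,n\geq 3$, up to unitary changes of basis, scaling and adding multiples of $x$. In particular, we know of none with $n\geq 5$.

\appendix
\section{Proofs for the dimension bound}
Throughout, $T$ is normal and traceless.

\subsection{A lemma on directional derivatives}
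\begin{lemma}\label{lem:polar}
For generic $u\in\C^n$, the tensor $x\mapsto T'(x)u$ has finitely many eigenvectors, and none of them is an eigenvector of $T$.
\end{lemma}
\begin{proof}
If $M_p=0$, then $k\lambda_p=-\tr M_p=0$, so $\delta_p=0$. Hence every $M_p$ is nonzero, which gives the second statement.

Let $C\subset\C^n$ be an irreducible closed cone of dimension $d\geq 1$. We claim that
\begin{equation}\label{eq:rank}
\dim\big(\C x+T'(x)\C^n\big)\geq d\quad\text{for generic }x\in C.
\end{equation}
We may assume $d\geq 2$. The points at infinity of a fiber of $T$ are eigenvectors with eigenvalue zero. They are finite in number, so all fibers have dimension at most one. If $T|_C$ is generically finite, its differential has generic rank $d$, and \eqref{eq:rank} follows. Otherwise, the generic rank is $d-1$, and every nonempty fiber of $T|_C$ is a curve.

In the second case, let $y\in T(C)$ be nonzero. Its fiber in $C$ contains an unbounded sequence $c_i(p+e_i)$, where $p\in C$, $T(p)=0$, and $e_i\in p^{\perp}$ is nonzero and tends to $0$. So $y$ is proportional to $T'(p)e_i+O(|e_i|^2)$. By Lemma \ref{lem:jet} and simplicity, $T'(p)$ maps $p^{\perp}$ bijectively to itself. Passing to the limit, $y\in p^{\perp}$.

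There are finitely many such $p$, and $C$ is irreducible. So $T(C)\subset p^{\perp}$ for a single $p\in C$. The image of the differential of $T|_C$ lies in $p^{\perp}$, while a generic $x\in C$ does not. This proves \eqref{eq:rank}.

Consider $\Sigma=\{([x],[u])\,|\,T'(x)u\in\C x\}\subset\PP^N\times\PP^N$. If a component of $\Sigma$ projects onto $\PP(C)$ in the first factor, then \eqref{eq:rank} bounds its dimension by $(d-1)+(n-d)=N$. So the generic fiber of the second projection is finite.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dim}}\label{app:dim}
Let $R=\C[x_1,\dots,x_n]$, with $R_j$ the forms of degree $j$. Let $S$ be a tensor with entries of degree $\kappa\geq 2$ and with finitely many eigenvectors. By \cite[Theorem 2.6]{BGV}, the entries of $x\wedge S$ generate the saturated ideal of a finite scheme $Y$. This ideal has a free resolution with $N$ terms, the last being $\bigoplus_{i=1}^NR(-i(\kappa-1)-n)$. Hence the cokernel of the restriction map $R_j\to H^0(\cO_Y(j))$ embeds in
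$$\bigoplus_{i=1}^NH^N\big(\PP^N,\cO(j-i(\kappa-1)-n)\big)\cong\bigoplus_{i=1}^NR_{i(\kappa-1)-j}^{\,*}.$$
Therefore
\begin{equation}\label{eq:interp}
\begin{gathered}
\text{restriction is onto for }j>N(\kappa-1),\\
\text{and has corank at most one for }j=N(\kappa-1).
\end{gathered}
\end{equation}

Suppose $n\geq m$, that is, $N\geq k$. By Proposition \ref{prop:34}, we may assume $k\geq 3$. Choose $u$ as in Lemma \ref{lem:polar}, with $p^*u\neq 0$ for all eigenvectors $p$ of $T$. Put $r=N(k-1)+1$, and define
$$\Lambda(g)=\sum_p\frac{(p^*u)\,g(p)}{\delta_p},\qquad g\in R_r.$$
By \eqref{eq:interp} for $S=T$, the functional $\Lambda$ is nonzero. It vanishes on multiples of the entries of $x\wedge T$. It also vanishes on multiples of the entries of $x\wedge T'(x)u$. This follows from Lemma \ref{lem:res}, since \eqref{eq:second} gives
$$(2k-2)(p^*u)\,p\wedge T'(p)u=p\wedge T''(p;u,u),$$
and $x\wedge T''(x;u,u)$ has degree one less than $x\wedge T'(x)u$.

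Now let $Y$ be the scheme of $S=T'(x)u$, so $\kappa=k-1$. Using a linear form with no zero on $Y$, identify each $H^0(\cO_Y(j))$ with the algebra $B=H^0(\cO_Y)$. By saturation and \eqref{eq:interp}, $\Lambda$ descends to a nonzero functional on $B$.

For each linear combination $G$ of the entries of $x\wedge T$, define $\psi_G(g)=\Lambda(Gg)$ on $B$. It vanishes on the image of $R_j$, where
$$j=r-k-1=N(k-2)+(N-k).$$
By Lemma \ref{lem:polar}, some combination $G_0$ is a unit in $B$, so $\psi=\psi_{G_0}$ is nonzero. By \eqref{eq:interp}, we must have $N=k$, and $\psi_G=c_G\psi$ for constants $c_G$.

Let $\mathfrak a$ be the largest ideal of $B$ contained in $\ker\psi$. It contains each $G-c_GG_0$. So it contains the entries of $x\wedge T-G_0\beta$ for a constant bivector $\beta$, which is nonzero since $c_{G_0}=1$. Taking the wedge product with $x$ and dividing by $G_0$, we see that $\mathfrak a$ contains the entries of $x\wedge\beta$.

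These linear forms cut out at most a projective line. Thus $\mathfrak a$ defines a subscheme of $Y$ lying in a line. Its length is at most $k$, as $Y$ is finite and is defined by forms of degree $k$. Since $j=k(k-2)\geq k-1$, the map $R_j\to B/\mathfrak a$ is onto. Then $\psi=0$, a contradiction. \qed

\end{document}
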